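# Fundamental Limits of the Partition Placement under Arbitrary Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition scheme is a standard coded caching scheme with low subpacketization. It serves $K=(m+1)q$ users with memory ratio $1/q$, subpacketization $q^m$ and load $q-1$. Cheng, Huang, Wu and Wang showed that, for its placement and under one-shot delivery, this load is optimal when $q=2$ and approximately optimal when $q>2$ and $m$ is large. In this paper, we keep the placement, assume at least $K$ files, and allow arbitrary delivery, linear or not. We prove that the optimal load is exactly $q-1$ for all $m\ge1$ and $q\ge2$, with an exponential strong converse. When $m\ge2$ and $q\ge3$, the acyclic index coding bound is strictly smaller than this value. For $m\ge2$ and distinct demands, we also show that every zero-error delivery of load $q-1$ must group the packets exactly as the partition scheme does. Finally, we consider placements given by orthogonal arrays of strength $m$ with subpacketization $\lambda q^m$, where $\lambda$ is an even divisor of $q$. If $\lambda=q$ or $m$ is large enough in terms of $\lambda$, the minimum load over this class is $q-1-(\lambda-1)/2^{m+1}$. No placement delivery array on these placements attains it.

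## I. Introduction

A cache-aided network stores part of its library near the users before their requests are known. Maddah-Ali and Niesen (MN) [1] showed that the stored content can also serve as side information, so that one coded signal helps many users at once. Their scheme cuts each file into a very large number of packets, and much later work has looked for placements with fewer packets. Such a placement is usually designed together with a simple delivery rule. This leaves open whether a more elaborate delivery could get more from the same caches.

### A. Centralized coded caching system

In a $(K,M,N)$ system, a server holding files $W_1,\ldots,W_N$ broadcasts to $K$ users, each of which can store $M$ files. We assume $N\ge K$ throughout. Each file consists of $F$ packets. All packets are independent and uniform over an alphabet of size $Q\ge2$, which we identify with an abelian group.

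- **Placement phase:** Each user is assigned $FM/N$ packet indices and stores the packets with these indices from every file. This is called identically uncoded placement.
- **Delivery phase:** User $k$ requests $W_{d_k}$. The server sends a function of the library and the demands. For each demand vector this function takes at most $Q^{RF}$ values, and $R$ is called the load. Each user decodes from the signal, the demands and its cache.

For a placement $\mathcal F$, let $R^*(\mathcal F)$ be the infimum of $R$ over all $Q$ and all zero-error deliveries. The encoder and decoders are unrestricted. Since $Q$ is arbitrary, the delivery may also split packets further.

### B. Prior Work

The MN scheme is optimal among schemes with uncoded placement when $N\ge K$ [2], [3]. To reduce its subpacketization, Yan et al. [4] introduced the placement delivery array (PDA) and constructed the partition PDA. The same parameters arise from hypergraphs [5] and single parity-check codes [6], and orthogonal arrays give a common framework [7]. A PDA describes a one-shot delivery, in which each missing packet is decoded from one transmitted sum.

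The closest work is that of Cheng, Huang, Wu and Wang [8]. Let $\mathcal A_k$ be the set of packet indices not cached by user $k$. They proved that a PDA needs at least
$$S^*=\max_{(i_1,\ldots,i_K)}\ \sum_{r=1}^K\big|\mathcal A_{i_1}\cap\cdots\cap\mathcal A_{i_r}\big| \tag{1}$$
transmissions, where the maximum is over all orders of the users. For the partition placement they found an order that gives the load $q-1$ when $q=2$. For $q>2$ it gives roughly a fraction $1-\frac12(1-1/q)^m$ of that load. They list delivery that is not one-shot as a direction for future work.

Once the placement is fixed, delivery is an index coding problem. The usual converse is the acyclic bound [9], used in [2]. Recently, Wan, Wei, Cheng and Caire [10] determined the optimal delivery for a fixed multi-access placement by meeting this bound with interference alignment. Entropy inequalities can improve on the acyclic bound in index coding [11], and such an improvement is necessary for the partition placement. To our knowledge, its optimal load was not known for $m\ge2$ and $q\ge3$, even under linear delivery.

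### C. Contribution and Organization

We ask whether any delivery can beat the partition scheme on its own placement, and which deliveries can match it.

- No delivery has load below $q-1$ (Theorem 1).
- For $m\ge2$ and distinct demands, every zero-error delivery of load $q-1$ has the structure of the partition PDA (Theorem 2).
- For orthogonal array placements with $\lambda q^m$ packets, one-shot delivery can be beaten. We find the exact minimum load when $\lambda$ is an even divisor of $q$ and either $\lambda=q$ or $m$ is large enough (Theorem 3).

The converse removes the groups of users one at a time. By itself this gives $(q-1)(1-2^{-m-1})$. The main step shows that any saving in the last group creates dependence among the caches of the other groups, which costs at least as much as it saves. For this step we adapt the minimal-ratio argument from Petridis's proof of Plünnecke's inequality [12].

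Section II introduces the placements and the entropy tools. Section III states the results. Sections IV and V prove the converse and the structure theorem, and Section VI concludes. Three auxiliary proofs are in the appendices.

*Notations:* We write $[a]=\{1,\ldots,a\}$ and $n=m+1$, where $m\ge1$ and $q\ge2$. Bold letters denote vectors and calligraphic letters denote sets. Entropies are to base $Q$.

## II. Preliminaries

### A. Orthogonal Array Placements and the Partition PDA

**Definition 1.** An *orthogonal array (OA) placement of index $\lambda$* is a multiset $\mathcal F$ of $F=\lambda q^m$ vectors in $\mathbb Z_q^n$ such that deleting any one coordinate leaves every vector of $\mathbb Z_q^m$ exactly $\lambda$ times. The packets are indexed by $\mathcal F$ and the users by $[n]\times\mathbb Z_q$. User $(u,v)$ caches index $\mathbf f$ if and only if $f_u=v$.

Thus $K=nq$ and $M/N=1/q$. The $q$ users with first coordinate $u$ form *group $u$*.

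For a divisor $\lambda$ of $q$, let $\Lambda$ be the subgroup of $\mathbb Z_q$ of order $\lambda$. Then
$$\mathcal F_\lambda=\{\mathbf f\in\mathbb Z_q^n : f_1+\cdots+f_n\in\Lambda\}$$
is an OA placement of index $\lambda$. Up to renaming the users of the last group, $\mathcal F_1$ is the partition placement of [4], [8].

For $f_u\ne v$, we call $x(u,v;\mathbf f)=W_{d_{(u,v)},\mathbf f}$ a *message*. It is *wanted by* $(u,v)$ and *lies on* $\mathbf f$. Each group wants
$$D=(q-1)F$$
messages.

**Construction 1** (Partition PDA [4], [7]). Let $\mathcal F$ have index one. For $\mathbf e\in\mathbb Z_q^n\setminus\mathcal F$ and $u\in[n]$, let $\mathbf e^{(u)}$ be the unique member of $\mathcal F$ that agrees with $\mathbf e$ outside coordinate $u$. Put
$$x_{u,\mathbf e}=x(u,e_u;\mathbf e^{(u)}).$$
Every message has exactly one such label. For each $\mathbf e\notin\mathcal F$, the server sends $\sum_u x_{u,\mathbf e}$.

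User $(u,e_u)$ caches all terms of this sum except its own. There are $q^n-q^m=D$ sums, so the load is $q-1$.

A PDA in general partitions the messages into classes in which the user wanting any one message caches all the others. One sum is sent per class. For such deliveries an elementary count is enough.

**Proposition 1.** Every PDA on an OA placement has load at least $q-1$.

*Proof.* Messages in a class are wanted by distinct users. If two of these users are in the same group, the class has no third message, since their caches are disjoint. Hence each class has at most $\max\{2,n\}=n$ of the $nD$ messages. ∎

### B. Relations Between Delivery and Entropy

Fix a demand vector with distinct entries. We use the following sets of messages.

- $\mathcal X$ is the set of all messages, and $\mathcal X_u$ is the set wanted by group $u$.
- $\mathcal D_{u,v}$ is the set wanted by user $(u,v)$.
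- $\mathcal Z_{u,v}$ is the set cached by user $(u,v)$.
- $\mathcal B_{u,v}=\mathcal Z_{u,v}\cup\mathcal D_{u,v}$.

For fixed $u$, the sets $\mathcal Z_{u,v}$ partition $\mathcal X$, and each message of $\mathcal X_u$ belongs to exactly two of the sets $\mathcal B_{u,v}$.

Call a joint distribution of the messages *decodable* if $H(\mathcal D_{u,v}\mid\mathcal Z_{u,v})=0$ for every user. The next lemma is the standard confusion-graph argument of index coding [13].

**Lemma 1.** Suppose that every decodable distribution satisfies $H(\mathcal X)\le nD-S$. Then, under any delivery of load $R$, the probability that all users decode correctly is at most $Q^{RF-S}$.

*Proof.* Fix a signal and the values of all packets that are not messages. Let $\mathcal N$ be the set of message values that produce this signal and are decoded correctly by all users. If $\mathcal N$ is nonempty, its uniform distribution is decodable, so $|\mathcal N|\le Q^{nD-S}$. Sum over the at most $Q^{RF}$ signals and divide by $Q^{nD}$. ∎

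A *conditioning* of an entropy function $h$ is a function $g=h(\cdot\mid\mathcal W)$ with $\mathcal W\subseteq\mathcal X$. We write $I_g$ for its mutual information. We often use $I_g(\mathcal S;\mathcal S')\ge g(\mathcal S\cap\mathcal S')$. For a decodable distribution, $\mathcal Z_{u,v}$ determines $\mathcal B_{u,v}$ under every conditioning. We also need a known form of Shearer's inequality [14], [15].

**Lemma 2.** Let $\mathcal L_j$ be the set of messages belonging to at least $j$ of the sets $\mathcal S_1,\ldots,\mathcal S_k$. For any conditioning $g$ of $H$, we have $\sum_i g(\mathcal S_i)\ge\sum_{j\ge1} g(\mathcal L_j)$.

*Proof.* Order the messages by nonincreasing multiplicity, and let $\delta(x)$ be the entropy of $x$ under $g$ given the earlier messages. The chain rule gives $g(\mathcal S)\ge\sum_{x\in\mathcal S}\delta(x)$ for every $\mathcal S$. Equality holds for the initial segments $\mathcal L_j$. ∎

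## III. The Optimal Load $R^*(\mathcal F)$

**Theorem 1.** For all $m\ge1$ and $q\ge2$, every OA placement $\mathcal F$ of index one, including the partition placement, satisfies
$$R^*(\mathcal F)=q-1.$$
For distinct demands and any delivery of load $R<q-1$, the probability that all users decode correctly is at most $Q^{-(q-1-R)F}$.

No better choice of order in (1) could give this result.

**Proposition 2.** Let $\mathcal F$ have index one and let $m\ge2$. Every acyclic set of messages has size at most $S^*$. For every integer $k$ with $2\le k\le q/2+1$,
$$S^*\le(q-1)q^m-\binom k2(q-k+1)^{m-2}(q-2k+2).$$

The proof is in Appendix B. Taking $k=2$ shows that the acyclic bound is not tight for any $q\ge3$. Taking $k=\lceil q/4\rceil$ shows that, for fixed $m$, its relative gap stays bounded away from zero as $q\to\infty$.

**Example 1.** Take $\mathcal F_1$ with $m=2$ and $q=3$. An order starting with the users $(1,0),(2,0),(3,1),(3,2),(1,1),(2,2)$ gives $6+4+3+2+1+1=17$ in (1). This is the maximum, by Proposition 2. Theorem 1 shows that every zero-error delivery needs a signal as long as $18$ packets.

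We next describe the deliveries that attain the optimum.

**Theorem 2.** Let $\mathcal F$ have index one and let $m\ge2$. Consider a zero-error delivery of load $q-1$ and a demand vector with distinct entries. Fix the packets that are not messages, and let $\mathcal N$ be the nonempty set of message values producing a given signal. Then $\mathcal N$ is the solution set of a system
$$x_{n,\mathbf e}=\phi_{\mathbf e}(x_{1,\mathbf e},\ldots,x_{m,\mathbf e}),\qquad \mathbf e\in\mathbb Z_q^n\setminus\mathcal F,$$
where each $\phi_{\mathbf e}$ is a bijection in each argument when the others are fixed.

**Remark 1.** The functions $\phi_{\mathbf e}$ may depend on the signal and the fixed packets, but the messages are always grouped as in Construction 1. For a vector linear encoder, apply the theorem to the kernel of its restriction to the messages. It follows that this restriction is, up to an injective linear map, the list of sums $\sum_u A_{u,\mathbf e}x_{u,\mathbf e}$ with invertible matrices $A_{u,\mathbf e}$.

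For larger indices, define
$$\tau_m=\frac{m}{2^m-1},\qquad P_m(\tau)=\prod_{i=1}^m\Big(1+\frac\tau i\Big).$$

**Theorem 3.** Let $2\le\lambda\le q$, and suppose that $\lambda=q$ or
$$P_m(\tau_m)\le1+1/\lambda. \tag{2}$$
Then every OA placement of index $\lambda$ satisfies
$$R^*(\mathcal F)\ge q-1-\frac{\lambda-1}{2^{m+1}}. \tag{3}$$
If $\lambda$ is also an even divisor of $q$, then $\mathcal F_\lambda$ attains (3) by a linear delivery that does not split packets.

**Remark 2.** We have $P_m(\tau)\le e^{\tau(1+\ln m)}$ and $\ln(1+1/\lambda)\ge1/(\lambda+1)$. So (2) holds whenever $2^m-1\ge(\lambda+1)m(1+\ln m)$. For the indices covered by Theorems 1 and 3 with equality, the minimum load is affine in the subpacketization $F=\lambda q^m$.

**Example 2.** Let $q=4$ and $m=5$, so that $K=24$. Condition (2) holds for $\lambda=2$, because $P_5(\tau_5)\le e^{137/372}<3/2$. The minimum loads over OA placements with $F=1024$, $2048$ and $4096$ are therefore $3$, $3-\frac1{64}$ and $3-\frac3{64}$. By Proposition 1, a PDA on any of these placements has load at least $3$.

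## IV. The Proof of Theorem 1

We prove Theorem 1 and the bound (3) together. The scheme attaining (3) is in Appendix A.

Fix an OA placement of index $\lambda\le q$ and a decodable distribution. Let
$$h=H(\,\cdot\mid\mathcal X_1,\ldots,\mathcal X_m).$$
Only messages of the last group have entropy under $h$. For a conditioning $g$ of $h$, put
$$T_u(g)=\sum_{v\in\mathbb Z_q}g(\mathcal Z_{u,v})-g(\mathcal X)\ge0,\qquad T(g)=\sum_{u=1}^mT_u(g).$$
The quantity $T_u(g)$ measures the dependence among the caches of group $u$.

### A. Removal of the First $m$ Groups

**Lemma 3.** $H(\mathcal X)\le mD+2^{-m}\big(h(\mathcal X)-T(h)/\tau_m\big)$.

*Proof.* Put $H_j=H(\cdot\mid\mathcal X_1,\ldots,\mathcal X_{j-1})$ and $G_j=H_j(\mathcal X)$, so that $H_n=h$. Fix $j\in[m]$. The sets $\mathcal Z_{j,v}$ partition the messages, of which $(n-j+1)D$ are not conditioned on. Therefore
$$\begin{aligned}(n-j+1)D&\ge\sum_vH_j(\mathcal Z_{j,v})=\sum_vH_j(\mathcal B_{j,v})\\&\ge\sum_vH_j(\mathcal B_{j,v}\cap\mathcal X_j)+\sum_vH_{j+1}(\mathcal Z_{j,v})\\&\ge2(G_j-G_{j+1})+\sum_vH_{j+1}(\mathcal Z_{j,v}).\end{aligned}\tag{4}$$
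The second line uses the chain rule, and the third uses Lemma 2. Similarly,
$$\begin{aligned}\sum_vH_{j+1}(\mathcal Z_{j,v})&\ge\sum_vH_{j+1}(\mathcal Z_{j,v}\setminus\mathcal X_n)+\sum_vh(\mathcal Z_{j,v})\\&\ge H_{j+1}(\mathcal X\setminus\mathcal X_n)+h(\mathcal X)+T_j(h)=G_{j+1}+T_j(h).\end{aligned}$$
Hence $2G_j-G_{j+1}+T_j(h)\le(m+2-j)D$. Multiply by $2^{-j}$ and sum over $j\in[m]$. Since $\sum_{j=1}^m2^{-j}(m+2-j)=m$, we get
$$H(\mathcal X)\le mD+2^{-m}h(\mathcal X)-\sum_{j=1}^m2^{-j}T_j(h).$$
The function $h$ does not depend on the order of the first $m$ groups. Averaging over their orders gives each $T_u(h)$ the weight $(1-2^{-m})/m=2^{-m}/\tau_m$. ∎

### B. Selection of an Extremal Conditioning

For $\mathcal J\subseteq[m]$ and $\mathbf a\in\mathbb Z_q^{\mathcal J}$, put $\mathcal Z_{\mathbf a}=\bigcap_{u\in\mathcal J}\mathcal Z_{u,a_u}$. The empty intersection is $\mathcal X$. The next lemma passes from dependence among the caches to dependence among their intersections.

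**Lemma 4.** Let $\mathcal Y\subseteq\mathcal X$ satisfy $h(\mathcal Y)>0$. Among the conditionings $g$ of $h$ with $g(\mathcal Y)>0$, choose one minimizing $\tau=T(g)/g(\mathcal Y)$. Then $T(h)\ge\tau h(\mathcal Y)$ and
$$\sum_{\mathbf a\in\mathbb Z_q^m}g(\mathcal Z_{\mathbf a})-g(\mathcal X\mid\mathcal Y)\le P_m(\tau)\,g(\mathcal Y). \tag{5}$$

*Proof.* There are finitely many conditionings, and $h$ is one of them. This gives the existence of $g$ and the first claim.

For every $\mathcal S\subseteq\mathcal X$ we have $T(g(\cdot\mid\mathcal S))\ge\tau g(\mathcal Y\mid\mathcal S)$. This follows from minimality if $g(\mathcal Y\mid\mathcal S)>0$, and from $T\ge0$ otherwise. Subtracting it from $T(g)=\tau g(\mathcal Y)$ gives
$$\sum_{u=1}^m\Big(\sum_vI_g(\mathcal Z_{u,v};\mathcal S)-g(\mathcal S)\Big)\le\tau\big(g(\mathcal S)-g(\mathcal S\mid\mathcal Y)\big). \tag{6}$$

Let $\Sigma_{\mathcal J}=\sum_{\mathbf a\in\mathbb Z_q^{\mathcal J}}g(\mathcal Z_{\mathbf a})$. In (6), take $\mathcal S=\mathcal Z_{\mathbf a}$, bound each mutual information below by $g(\mathcal Z_{u,v}\cap\mathcal Z_{\mathbf a})$, and sum over $\mathbf a\in\mathbb Z_q^{\mathcal J}$. The terms with $u\in\mathcal J$ vanish. On the right, $\sum_{\mathbf a}g(\mathcal Z_{\mathbf a}\mid\mathcal Y)\ge g(\mathcal X\mid\mathcal Y)$. Thus
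$$\sum_{u\in[m]\setminus\mathcal J}\big(\Sigma_{\mathcal J\cup\{u\}}-\Sigma_{\mathcal J}\big)\le\tau\big(\Sigma_{\mathcal J}-g(\mathcal X\mid\mathcal Y)\big).$$
Let $s_j$ be the average of $\Sigma_{\mathcal J}-g(\mathcal X\mid\mathcal Y)$ over all $\mathcal J$ of size $j$. Averaging the last inequality gives
$$s_{j+1}\le\Big(1+\frac{\tau}{m-j}\Big)s_j\qquad(0\le j<m).$$
Since $s_0=g(\mathcal Y)$, this proves (5). ∎

### C. The Remaining Group

For $\mathbf a\in\mathbb Z_q^m$, choose a set $\mathcal V(\mathbf a)\subseteq\mathbb Z_q$ of size exactly $\lambda$ that contains the last coordinate of every member of $\mathcal F$ starting with $\mathbf a$. Define
$$\mathcal Y=\{x(n,v;\mathbf f): v\notin\mathcal V(f_1,\ldots,f_m)\}.$$
Then $|\mathcal X_n\setminus\mathcal Y|=(\lambda-1)F$. In particular, $\mathcal Y=\mathcal X_n$ when $\lambda=1$, and $\mathcal Y$ is empty when $\lambda=q$. By Lemma 2,
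$$2h(\mathcal X\mid\mathcal Y)\le\sum_vh(\mathcal B_{n,v}\mid\mathcal Y)=\sum_vh(\mathcal Z_{n,v}\mid\mathcal Y)\le(\lambda-1)F.$$
Lemma 3 now gives
$$H(\mathcal X)\le mD+\frac{(\lambda-1)F}{2^{m+1}}+2^{-m}\Big(h(\mathcal Y)-\frac{T(h)}{\tau_m}\Big). \tag{7}$$

By Lemma 1, both converse statements follow once the last term of (7) is shown to be nonpositive. This is clear if $h(\mathcal Y)=0$, which covers $\lambda=q$. Otherwise take $g$ and $\tau$ from Lemma 4. It suffices to prove $\tau\ge\tau_m$.

Let $\mathcal U_v$ be the union of the sets $\mathcal Z_{\mathbf a}$ with $\mathbf a\in\mathbb Z_q^m$ and $v\in\mathcal V(\mathbf a)$. It contains $\mathcal Z_{n,v}$, so it determines $\mathcal D_{n,v}$. The sets $\mathcal U_v\cup\mathcal D_{n,v}$ cover every message at least $\lambda$ times, and every message of $\mathcal Y$ exactly $\lambda+1$ times. By subadditivity and Lemma 2,
$$\lambda\sum_{\mathbf a\in\mathbb Z_q^m}g(\mathcal Z_{\mathbf a})\ge\sum_vg(\mathcal U_v)=\sum_vg(\mathcal U_v\cup\mathcal D_{n,v})\ge\lambda g(\mathcal X)+g(\mathcal Y).$$
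Together with (5), this yields
$$P_m(\tau)\ge1+1/\lambda. \tag{8}$$
The function $P_m$ is strictly increasing on $[0,\infty)$. So (2) implies $\tau\ge\tau_m$, and (3) is proved.

Now let $\lambda=1$, so that (8) reads $P_m(\tau)\ge2$.

- If $m=1$, then $\tau\ge1=\tau_1$.
- If $m=3$, then $P_3(\tau_3)=680/343<2$, so $\tau>\tau_3$.
- If $m\ge4$, put $c_m=\tau_m\sum_{i=1}^m1/i$. We have $c_4=5/9<\ln2$ and $c_{m+1}/c_m\le\frac12(1+1/m)^2<1$. Hence $P_m(\tau_m)\le e^{c_m}<2$, so $\tau>\tau_m$.

For $m=2$ we have $P_2(\tau_2)=20/9>2$, and one more inequality is needed. It uses the fact that $\mathcal F$ is a Latin square, and is proved in Appendix C.

**Lemma 5.** If $m=2$ and $\lambda=1$, every conditioning $g$ of $h$ satisfies
$$T_1(g)+T_2(g)+T_3(g)\ge2g(\mathcal X).$$

In this case $g(\mathcal Y)=g(\mathcal X)$, and the partition into the sets $\mathcal Z_{\mathbf a}$, $\mathbf a\in\mathbb Z_q^2$, refines the partition into the sets $\mathcal Z_{3,v}$. So (5) gives $T_3(g)\le(P_2(\tau)-1)g(\mathcal X)$. Lemma 5 then gives $\tau+P_2(\tau)\ge3$. Since $\tau_2+P_2(\tau_2)=26/9<3$, we obtain $\tau>\tau_2$.

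Thus $H(\mathcal X)\le mD$ for every $m$ when $\lambda=1$. Lemma 1 with $S=D$ and Construction 1 complete the proof of Theorem 1. ∎

The inequality $\tau>\tau_m$ was strict for all $m\ge2$. By (7), we have also proved that
$$\text{if }\lambda=1,\ m\ge2\text{ and }H(\mathcal X)=mD,\text{ then }h(\mathcal X)=0. \tag{9}$$

## V. The Proof of Theorem 2

### A. Consequences of Equality

At most $Q^D$ signals cover all $Q^{nD}$ message values. By Section IV, each signal covers at most $Q^{mD}$ of them. Hence $|\mathcal N|=Q^{mD}$. Give $\mathcal N$ the uniform distribution, which is decodable and has entropy $mD$. Since the groups may be renumbered freely, $\mathcal N$ has the following three properties.

**(P1)** Every assignment of values to the messages of any $m$ groups extends to exactly one point of $\mathcal N$.

By (9), the projection onto these groups is injective. It is then bijective by counting.

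**(P2)** If $\mathbf w,\mathbf w'\in\mathcal N$ agree on $\mathcal X_u$, then the vector equal to $\mathbf w'$ on $\mathcal Z_{u,v}$ and to $\mathbf w$ elsewhere belongs to $\mathcal N$.

Number group $u$ first. By (P1), $G_1=mD$ and $G_2=(m-1)D$. Inequality (4) with $j=1$ gives
$$\sum_vH(\mathcal Z_{u,v}\mid\mathcal X_u)\le(m-1)D=H(\mathcal X\mid\mathcal X_u).$$
So the sets $\mathcal Z_{u,v}$ are independent given $\mathcal X_u$, which implies (P2).

**(P3)** Let $b\ne c$, and fix the messages of all groups other than $b$ and $c$. On the resulting subset of $\mathcal N$, the values on $\mathcal B_{b,v}\cap\mathcal X_b$ determine those on $\mathcal Z_{b,v}$.

The sets $\mathcal Z_{b,v}\cap(\mathcal X_b\cup\mathcal X_c)$ and $\mathcal B_{b,v}\cap\mathcal X_b$ both have $2D/q$ messages. By decodability, the values on the second set are a function of those on the first. By (P1), this function takes all $Q^{2D/q}$ values. It is therefore a bijection.

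### B. Changing One Message

Take $\mathbf w\in\mathcal N$, distinct groups $b$ and $c$, and a message $x_{b,\mathbf e}$. Give this message a different value and keep all other messages outside $\mathcal X_c$ unchanged. By (P1), this specifies a unique $\mathbf w'\in\mathcal N$. We call this a *move at $x_{b,\mathbf e}$ compensated in group $c$*. Let $\Delta$ be the set of messages on which $\mathbf w$ and $\mathbf w'$ differ.

**Lemma 6.** For every such move, $\Delta=\{x_{b,\mathbf e},x_{c,\mathbf e}\}$.

*Proof.* Let $u\notin\{b,c\}$. By (P2), the vector equal to $\mathbf w'$ on $\mathcal Z_{u,e_u}$ and to $\mathbf w$ elsewhere lies in $\mathcal N$. It agrees with $\mathbf w'$ outside $\mathcal X_c$, because $x_{b,\mathbf e}\in\mathcal Z_{u,e_u}$. By (P1) it equals $\mathbf w'$. Hence $\Delta\subseteq\mathcal Z_{u,e_u}$.

By (P3), $\Delta$ can meet $\mathcal Z_{b,v}$ only if $x_{b,\mathbf e}\in\mathcal B_{b,v}$, that is, only if $v\in\{e^{(b)}_b,e_b\}$. A member of $\mathcal F$ is determined by its coordinates other than $c$. So every message in $\Delta$ lies on $\mathbf e^{(b)}$ or $\mathbf e^{(c)}$.

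A user that wants a message in $\Delta$ must cache a message in $\Delta$, which then lies on the other of these two indices. Applied to $x_{b,\mathbf e}$, this shows that $\Delta$ contains a message on $\mathbf e^{(c)}$. Any such message is wanted by the user of group $c$ that caches $\mathbf e^{(b)}$, so it is $x_{c,\mathbf e}$. We have shown, for every move, that
$$x_{c,\mathbf e}\in\Delta,\quad\text{and every other message of }\Delta\text{ lies on }\mathbf e^{(b)}. \tag{10}$$

Suppose that $\Delta$ contains a third message $x_{c,\mathbf e'}$. It lies on $\mathbf e^{(b)}$ and is wanted by the user of group $c$ that caches $\mathbf e^{(c)}$. So it is unique, and $\Delta=\{x_{b,\mathbf e},x_{c,\mathbf e},x_{c,\mathbf e'}\}$. Since $m\ge2$, there is a group $a\notin\{b,c\}$. We have $\mathbf e'\ne\mathbf e$ and $e'_a=e_a$.

Starting from $\mathbf w$, give the three messages of $\Delta$ their values in $\mathbf w'$, in the order listed, by three moves compensated in group $a$. The result agrees with $\mathbf w'$ outside $\mathcal X_a$, so it equals $\mathbf w'$. In particular, $x_{a,\mathbf e'}$ ends with its original value.

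By (10), the first two moves change, within $\mathcal X_a$, only $x_{a,\mathbf e}$ and messages on $\mathbf e^{(b)}$ or $\mathbf e^{(c)}$. The message $x_{a,\mathbf e'}$ is none of these, because it is wanted by $(a,e_a)$, which caches both indices. Again by (10), the third move does change $x_{a,\mathbf e'}$. Thus it changes exactly once, a contradiction. ∎

By (P1), $x_{n,\mathbf e}$ is a function of the messages of the first $m$ groups, which range freely. Apply Lemma 6 with $c=n$. Changing one argument changes the value of this function if and only if that argument is one of $x_{1,\mathbf e},\ldots,x_{m,\mathbf e}$. So the function depends only on these $m$ messages and is a bijection in each. This proves Theorem 2. ∎

## VI. Conclusion

For $N\ge K$, we showed that $q-1$ is the optimal load of the partition placement under arbitrary delivery. For $m\ge2$ and distinct demands, attaining this load forces the grouping used by the partition PDA. For OA placements of larger index, one-shot delivery can be strictly suboptimal, and Theorem 3 gives the exact saving under its stated conditions. These results concern OA placements only, and do not give the minimum load over all placements with a given subpacketization. We also leave open whether (3) holds without condition (2).

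## Appendix A: Achievability in Theorem 3

Let $\lambda$ be an even divisor of $q$ and use the placement $\mathcal F_\lambda$. We deliver a message $x(u,v;\mathbf f)$ in one of two ways.

*Messages with $v-f_u\notin\Lambda$.* For $\mathbf e\notin\mathcal F_\lambda$ and $t\in\Lambda$, let $\mathbf e^{(u,t)}$ be the vector with coordinate sum $t$ that agrees with $\mathbf e$ outside coordinate $u$. Send $\sum_ux(u,e_u;\mathbf e^{(u,t)})$. Each message of this kind occurs in one sum and is decoded as in Construction 1. The number of sums is $\lambda(q-\lambda)q^m=(q-\lambda)F$.

*Messages with $v-f_u\in\Lambda$.* Since $\lambda$ is even, the complete graph on each coset of $\Lambda$ splits into $\lambda-1$ perfect matchings. This gives fixed-point-free involutions $\pi_1,\ldots,\pi_{\lambda-1}$ of $\mathbb Z_q$ that preserve the cosets. Any two distinct elements of a coset are exchanged by exactly one of them.

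Fix $i$. For $\mathbf f\in\mathcal F_\lambda$, let $\sigma_u\mathbf f\in\mathcal F_\lambda$ be obtained by replacing $f_u$ with $\pi_i(f_u)$. Define
$$Y_{i,\mathbf f}=\sum_{u=1}^n\Big(x(u,f_u;\sigma_u\mathbf f)-x(u,\pi_i(f_u);\mathbf f)\Big).$$
User $(u,f_u)$ caches $\mathbf f$ and all $\sigma_{u'}\mathbf f$ with $u'\ne u$. It therefore recovers $x(u,f_u;\sigma_u\mathbf f)$ from $Y_{i,\mathbf f}$. Every message of this kind arises in this way.

The maps $\sigma_1,\ldots,\sigma_n$ divide $\mathcal F_\lambda$ into orbits of size $2^n$. The signals $Y_{i,\mathbf f}$ in an orbit sum to zero, since the $u$-th terms at $\mathbf f$ and $\sigma_u\mathbf f$ cancel. The server omits one signal per orbit, and the users reconstruct it. Dependent signals are also omitted in [3], where the dependence comes from repeated demands.

The total load is
$$q-\lambda+(\lambda-1)(1-2^{-n})=q-1-\frac{\lambda-1}{2^{m+1}}.$$
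∎

## Appendix B: Proof of Proposition 2

Given an order of the users, call a message *counted* if the user wanting it precedes every user caching it. The sum in (1) is the number of counted messages.

Draw an arc $x\to x'$ when the user wanting $x$ caches $x'$. Let $\mathcal M$ be an acyclic set of messages, that is, one containing no directed cycle. Among the users that want a message of $\mathcal M$, draw an arc $i\to i'$ when $i$ caches a message of $\mathcal M$ wanted by $i'$. A cycle of users would give a cycle in $\mathcal M$. So these users can be ordered with all arcs pointing backwards. Put the remaining users last. Every message of $\mathcal M$ is then counted, and $|\mathcal M|\le S^*$.

Now fix any order. For $\mathbf e\notin\mathcal F$, the message $x_{u,\mathbf e}$ can be counted only if $(u,e_u)$ is the earliest of the users $(1,e_1),\ldots,(n,e_n)$. Thus each of the $(q-1)q^m$ vectors $\mathbf e$ contributes at most one counted message.

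Read the order until some group $u$ has $k$ listed users. Every other group then has at most $k-1$ listed users. Choose two listed users $(u,w)$ and $(u,v)$, with $(u,w)$ earlier. Then choose $\mathbf f\in\mathcal F$ such that $f_u=w$ and all users $(u',f_{u'})$ with $u'\ne u$ are unlisted.

There are at least $(q-k+1)^{m-2}(q-2k+2)$ such $\mathbf f$. Indeed, $m-2$ of the other coordinates can be chosen freely among unlisted values. The last two coordinates then determine each other, and at most $2(k-1)$ of their $q$ joint values are excluded.

Let $\mathbf e$ be obtained from $\mathbf f$ by replacing $w$ with $v$ in coordinate $u$. Its earliest user is $(u,v)$. But $x_{u,\mathbf e}$ lies on $\mathbf f$, which is cached by the earlier user $(u,w)$. So $\mathbf e$ contributes nothing. Distinct pairs $(\mathbf f,v)$ give distinct vectors $\mathbf e$, and the bound follows. ∎

## Appendix C: Proof of Lemma 5

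Write $\mathcal Z_c,\mathcal D_c,\mathcal B_c$ for $\mathcal Z_{3,c},\mathcal D_{3,c},\mathcal B_{3,c}$. Put
$$\Phi(g)=T_1(g)+T_2(g)+T_3(g)-2g(\mathcal X).$$
Then
$$\Phi(g)-\Phi(g(\cdot\mid\mathcal Z_c))=\sum_{u=1}^3\sum_vI_g(\mathcal Z_{u,v};\mathcal Z_c)-5g(\mathcal Z_c). \tag{11}$$
We first show that the sum of (11) over $c$ is nonnegative.

*Groups 1 and 2.* As $(a,b,c)$ runs over the $q$ members of $\mathcal F$ with last coordinate $c$, both $a$ and $b$ run once over $\mathbb Z_q$. For each of these members, decodability and submodularity give
$$\begin{aligned}I_g(\mathcal Z_{1,a};\mathcal Z_c)+I_g(\mathcal Z_{2,b};\mathcal Z_c)&\ge g(\mathcal Z_{1,a}\cap\mathcal B_c)+g(\mathcal Z_{2,b}\cap\mathcal B_c)\\&\ge g(\mathcal Z_{1,a}\cap\mathcal Z_{2,b})+g\big((\mathcal Z_{1,a}\cup\mathcal Z_{2,b})\cap\mathcal B_c\big).\end{aligned}$$
The $q$ sets $\mathcal Z_{1,a}\cap\mathcal Z_{2,b}$ partition $\mathcal Z_c$. The $q$ sets $(\mathcal Z_{1,a}\cup\mathcal Z_{2,b})\cap\mathcal B_c$ cover $\mathcal B_c$, and they cover $\mathcal D_c$ twice. Indeed, a message of $\mathcal D_c$ lies on some $(a',b',c')$ with $c'\ne c$. It belongs to the set with $a=a'$ and to the set with $b=b'$, and these are different because $(a',b',c)\notin\mathcal F$. Lemma 2 gives
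$$\sum_{u=1}^2\sum_vI_g(\mathcal Z_{u,v};\mathcal Z_c)\ge2g(\mathcal Z_c)+g(\mathcal D_c). \tag{12}$$

*Group 3.* For $c'\ne c$, put $\mathcal E_{c,c'}=\mathcal Z_c\cap\mathcal D_{c'}$. For fixed $c$, these sets partition $\mathcal Z_c\cap\mathcal X_3$. The other messages of $\mathcal Z_c$ have no entropy under $g$. Since $\mathcal E_{c',c}\subseteq\mathcal D_c$, we have
$$I_g(\mathcal Z_{c'};\mathcal Z_c)=I_g(\mathcal B_{c'};\mathcal B_c)\ge g(\mathcal E_{c',c}\cup\mathcal E_{c,c'})\ge g(\mathcal E_{c',c})+g(\mathcal E_{c,c'}\mid\mathcal D_c).$$
Sum over $c'\ne c$ and add $I_g(\mathcal Z_c;\mathcal Z_c)=g(\mathcal Z_c)$ to obtain
$$\sum_{c'}I_g(\mathcal Z_{c'};\mathcal Z_c)\ge g(\mathcal Z_c)+\sum_{c'\ne c}g(\mathcal E_{c',c})+g(\mathcal Z_c\mid\mathcal D_c). \tag{13}$$

Decodability gives $g(\mathcal D_c)+g(\mathcal Z_c\mid\mathcal D_c)=g(\mathcal Z_c)$. Combining (11)–(13) and using subadditivity,
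$$\sum_c\big[\Phi(g)-\Phi(g(\cdot\mid\mathcal Z_c))\big]\ge\sum_{c'}\Big(\sum_{c\ne c'}g(\mathcal E_{c',c})-g(\mathcal Z_{c'})\Big)\ge0. \tag{14}$$

We now prove $\Phi(g)\ge0$ by induction on the number of $c$ with $g(\mathcal Z_c)>0$. If there is none, then $g$ vanishes and $\Phi(g)=0$. Otherwise, the terms on the left of (14) with $g(\mathcal Z_c)=0$ are zero. So some $c$ with $g(\mathcal Z_c)>0$ satisfies $\Phi(g)\ge\Phi(g(\cdot\mid\mathcal Z_c))$. The right side is nonnegative by the induction hypothesis. ∎
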